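\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,esint}
\usepackage[american]{babel}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\Pad}{P_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Free Boundaries for Optimal Coefficients]{The Free Boundary of an Obstacle Problem with Optimal Coefficients}
\author{Claude}
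\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a tracking problem whose control is the matrix valued coefficient of an obstacle problem with a constant obstacle. The coefficient is merely measurable and uniformly elliptic, and its $L^2$-distance to a Lipschitz reference coefficient is penalized with a weight $\alpha>0$. An admissible coefficient can produce a fractal free boundary, as we show by an example.

We prove that optimality restores the classical regularity theory. Let the load be Lipschitz and strictly negative on the contact set, and let the desired state $u_d$ belong to $L^s$ with $s>n\ge2$. Then the free boundary of every local minimizer satisfies Caffarelli's alternative: blow-ups are unique, the regular part is locally a $C^{1,\beta}$ hypersurface, and the singular part is rectifiable. Its $(n-1)$-dimensional measure is at most $C(1+\|\bar u-u_d\|_{L^s}/\alpha)$, where $\bar u$ is the state. In a simply connected planar domain, with a negative analytic load and reference coefficient zero, there are only finitely many singular points, and the control-to-state map is Fr\'echet differentiable at every local minimizer.
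\end{abstract}

\maketitle

\section{Introduction}

The solution operator of an obstacle problem is, in general, only directionally differentiable, see Mignot~\cite{Mignot}, and whether it has a linear derivative depends on the fine structure of the contact set. If the control is the leading coefficient, then one can require it to have Sobolev regularity, as in, e.g.,~\cite{Hintermueller}. Alternatively, one can admit all measurable uniformly elliptic matrices and use only an $L^2$ Tikhonov term, as Deckelnick and Hinze~\cite{DeckelnickHinze} did for linear equations. For the obstacle problem, the second approach is due to Hehl et al.~\cite{Hehl} and Simon and Wollner~\cite{SimonWollner}. They obtain minimizers by $H$-convergence and, in two dimensions, a limiting optimality system for accumulation points of regularized global minimizers. The generalized derivatives of~\cite{RaulsUlbrich} are not available in this setting, since the contact set does not depend monotonically on the coefficient.

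Free boundary theory says little about these contact sets. Caffarelli's alternative between regular and singular points~\cite{Caffarelli77,Caffarelli98} has been extended to Lipschitz coefficients in~\cite{FGS}, to H\"older coefficients in~\cite{AndreucciFocardi}, and, in a measure theoretic form, to coefficients of vanishing mean oscillation in~\cite{BlankHaoVMO}, see also~\cite{Blank}. For measurable coefficients, the free boundary is porous~\cite{BlankHao}, but the alternative fails~\cite{AleksanyanKuusi}. We will see that the free boundary can even be a Julia set of dimension larger than one, for a constant load and an arbitrarily small contrast. An $L^2$ bound on the control gives no protection against this.

The contribution of this work is that the classical theory nevertheless holds for \emph{optimal} coefficients. We assume that the obstacle is constant, that the load $f$ and the reference coefficient $q_d$ in the Tikhonov term are Lipschitz, that $f<0$ on the contact set, and that $u_d\in L^s(\Omega)$ with $s>n$. The problem of~\cite{SimonWollner} corresponds to $n=2$ and $q_d=0$. For every local minimizer and every $n\ge2$, we prove Caffarelli's alternative with unique blow-ups (Theorem~\ref{thm:structure}) and the estimate
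\[
  \mathcal H^{n-1}(\Gamma)\le C\Big(1+\frac{\|\bar u-u_d\|_{L^s(\Omega)}}{\alpha}\Big)
\]
for the free boundary $\Gamma$ (Theorem~\ref{thm:measure}). Thus a Tikhonov term that contains no derivatives controls the perimeter of the contact set. If, in addition, $n=2$, $q_d=0$, the domain is simply connected and $f$ is negative and analytic, then the control-to-state map is Fr\'echet differentiable at every local minimizer (Theorem~\ref{thm:plane}). In that case the limiting optimality conditions are ordinary Karush--Kuhn--Tucker conditions. We are not aware of earlier results on the regularity of the optimal free boundary for this class of problems.

The starting point is the projection formula of~\cite{DeckelnickHinze,SimonWollner}, which expresses the control through the product of the gradients of the state and of the adjoint state $p$. This product is critical. At distance $d$ from the contact set, the two gradients are bounded by multiples of $d$ and $1/d$, and only in the mean. Hence the formula does not by itself give continuity of the control. We use that $p^+$ and $p^-$ are bounded subsolutions, so that the mean oscillations of $p$ are summable over dyadic scales at every point. An $\eps$-regularity lemma for the coupled state and adjoint equations transfers this property to the coefficient.

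The paper is structured in the following way. Section~\ref{sec:problem} states the problem and the classical results that we use. In Section~\ref{sec:regularized}, a regularization yields optimality conditions for all local minimizers. Section~\ref{sec:coefficient} contains the estimates for the coefficient, and Section~\ref{sec:free} the two main theorems. Differentiability is treated in Section~\ref{sec:diff}, and the fractal example in Section~\ref{sec:fractal}.

\section{The Control Problem and Its Free Boundary}\label{sec:problem}

On a bounded Lipschitz domain $\Omega\subset\R^n$, $n\ge2$, we study
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
  \min_{q,u}\;&J(q,u)=\frac12\|u-u_d\|^2+\frac\alpha2\|q-q_d\|^2\\
  \text{s.t. }&(q\nabla u,\nabla(v-u))\ge(f,v-u)\quad\forall v\in K,\\
  &u\in K,\qquad q\in\Qad.
\end{aligned}
\end{equation}
Here $K=\{v\in H^1_0(\Omega)\mid v\ge\psi\}$, and $\Qad$ consists of the measurable functions on $\Omega$ with values in
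\[
  \mathcal Q=\{A\in\R^{n\times n}_{\mathrm{sym}}\mid q_{\min}I\preccurlyeq A\preccurlyeq q_{\max}I\},\qquad 0<q_{\min}<q_{\max}.
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_s$ for the norm of $L^s(\Omega)$. Matrices carry the Frobenius product $A:B$, and $a\odot b$ is the symmetric part of $a\otimes b$. The orthogonal projection $\Pad$ onto $\mathcal Q$ is $1$-Lipschitz and acts by truncating eigenvalues. Further, $t^\pm=\max(\pm t,0)$, and $\chi_E$ is the indicator function of $E$.

\begin{assumption}\label{ass:data}
The obstacle $\psi<0$ is constant, $\alpha>0$, and $u_d\in L^s(\Omega)$ with $n<s<\infty$. The functions $f\colon\Omega\to\R$ and $q_d\colon\Omega\to\R^{n\times n}_{\mathrm{sym}}$ are Lipschitz continuous.
\end{assumption}

This assumption is in force up to the end of Section~\ref{sec:diff}. We put $q_0=\Pad(q_d)$, which is again Lipschitz. If $q_d=0$, then $q_0=q_{\min}I$.

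For $q\in\Qad$, the variational inequality has a unique solution $u=S(q)$. By the Lewy--Stampacchia inequality, see~\cite[Chapter~5]{Rodrigues},
\begin{equation}\label{eq:state}
  -\nabla\cdot(q\nabla u)=f+\lambda,\qquad 0\le\lambda\le f^-,\qquad \lambda\,(u-\psi)=0.
\end{equation}
By the De Giorgi--Nash theorem~\cite[Chapter~8]{GT}, the states are bounded in a H\"older space on $\overline\Omega$, uniformly in $q$. In particular, the \emph{contact set} $\Lambda=\{u=\psi\}$ is compact, and its distance from $\partial\Omega$ is bounded below uniformly in $q$. We exclude the trivial case $\Lambda=\emptyset$ whenever we discuss the \emph{free boundary} $\Gamma=\partial\Lambda$.

\begin{definition}
A point of $\Gamma$ is \emph{singular} if $\Lambda$ has Lebesgue density zero there, and \emph{regular} otherwise. The set of singular points is denoted by $\Sigma$. A control $\bar q\in\Qad$ is a \emph{local minimizer} if it minimizes $j(q)=J(q,S(q))$ over an $L^\infty$-neighborhood of $\bar q$ in $\Qad$.
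\end{definition}

\begin{remark}
Local minimizers with respect to $L^2$ are local minimizers in this sense. For $q_d=0$, global minimizers exist by~\cite[Theorem~2.2]{Hehl}, whose proof does not depend on the dimension. For other $q_d$, which occur in the computations of~\cite{Hehl}, we make no claim about existence.
\end{remark}

We will use the following known facts about regular coefficients.

\begin{theorem}\label{thm:classical}
Let $w\ge0$ be a weak solution of $\nabla\cdot(A\nabla w)=F\chi_{\{w>0\}}$ in an open set $U$, where $A$ has values in $\mathcal Q$ and $\inf F>0$. Define regular and singular points with respect to $\{w=0\}$.
\begin{enumerate}
\item[(i)] Let $U=\R^n$, let $A$ and $F$ be constant, and let $\kappa>0$. There is $\tau\in(0,1)$, independent of $w$, such that $0\in\partial\{w>0\}$ and $|\{w=0\}\cap B_1|\ge\kappa|B_1|$ imply $|\{w=0\}\cap B_\tau|\ge\frac13|B_\tau|$.
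\item[(ii)] Let $A$ and $F$ be H\"older continuous and let $x_0$ be regular. Then, for a unit vector $\nu$ and locally uniformly in $y$,
\[
  \lim_{r\to0}\frac{w(x_0+ry)}{r^2}=\frac{F(x_0)}{2A(x_0)\nu\cdot\nu}\big((y\cdot\nu)^+\big)^2 .
\]
Near $x_0$, the free boundary consists of regular points and is a $C^{1,\beta}$ hypersurface for some $\beta>0$. If $A$ is constant and $F$ is smooth or analytic, then so is this hypersurface.
\item[(iii)] Let $n=2$, let $A$ be a constant multiple of $I$, and let $F$ be analytic. Then every singular point is either isolated in the singular set, or has a neighborhood in which $\{w=0\}$ is a regular analytic arc passing through it.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows by scaling from Caffarelli's thickness criterion, which gives a $C^1$ free boundary with uniform estimates, see~\cite{Caffarelli77,Caffarelli98}. For (ii), see~\cite{AndreucciFocardi}, which extends~\cite{FGS}, and~\cite{Caffarelli77,KinderlehrerNirenberg} for the last sentence. Part (iii) is contained in Sakai's classification of free boundary points as regular, degenerate, double or cusp points~\cite{Sakai}.
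\end{proof}

\section{The Regularized Problem}\label{sec:regularized}

We need optimality conditions that hold for every local minimizer and that include a local sign condition on the adjoint multiplier.

\begin{definition}\label{def:C}
A control $q\in\Qad$, with $u$, $\lambda$ and $\Lambda$ as above, is \emph{C-stationary} if there is $p\in H^1_0(\Omega)\cap L^\infty(\Omega)$ such that, with $\mu=u-u_d+\nabla\cdot(q\nabla p)\in H^{-1}(\Omega)$,
\begin{subequations}\label{eq:C}
\begin{align}
  \langle\mu,v\rangle&=0&&\text{for all }v\in C_c^\infty(\Omega\setminus\Lambda),\label{eq:Ca}\\
  \lambda p&=0&&\text{a.e.\ in }\Omega,\label{eq:Cb}\\
  \langle\mu,\phi p\rangle&\ge0&&\text{for all }0\le\phi\in H^1(\Omega)\cap L^\infty(\Omega),\label{eq:Cc}\\
  q&=\Pad\big(q_d+\alpha^{-1}\nabla u\odot\nabla p\big)&&\text{a.e.\ in }\Omega.\label{eq:Cd}
\end{align}
\end{subequations}
\end{definition}

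We combine the usual penalization, see~\cite{Barbu,SchielaWachsmuth,SimonWollner}, with Ekeland's principle. Let $m(t)=\sqrt{1+(t^+)^2}-1$. This is a convex, nondecreasing $C^1$ function with bounded derivative. For $\gamma>0$, let $u_\gamma=S_\gamma(q)\in H^1_0(\Omega)$ solve the monotone equation
\[
  -\nabla\cdot(q\nabla u_\gamma)=f+\lambda_\gamma,\qquad\lambda_\gamma=m(\gamma(\psi-u_\gamma)).
\]

\begin{lemma}\label{lem:penalty}
There are $T,C>0$, independent of $\gamma$ and of $q\in\Qad$, such that $\gamma(\psi-u_\gamma)\le T$ and $\|\nabla(S(q)-S_\gamma(q))\|^2\le C/\gamma$.
\end{lemma}

\begin{proof}
Choose $T$ with $m(T)>\|f\|_\infty$. Testing with $v=(\psi-T/\gamma-u_\gamma)^+$ gives $-(q\nabla v,\nabla v)=(f+\lambda_\gamma,v)\ge0$, so $v=0$. With $u=S(q)$, we have $\lambda_\gamma(u-u_\gamma)\ge0$, and hence
\[
  q_{\min}\|\nabla(u-u_\gamma)\|^2\le(\lambda-\lambda_\gamma,u-u_\gamma)\le(\lambda,\psi-u_\gamma)\le T\|f\|_1/\gamma.\qedhere
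\]
\end{proof}

\begin{proposition}\label{prop:C}
Every local minimizer $\bar q$ of~\eqref{eq:P} is C-stationary.
\end{proposition}

\begin{proof}
Let $\bar u,\bar\lambda$ belong to $\bar q$, and let $\bar q$ minimize $j$ on the complete metric space $X=\{q\in\Qad\mid\|q-\bar q\|_\infty\le\rho\}$. By Lemma~\ref{lem:penalty}, $j_\gamma=J(\cdot,S_\gamma(\cdot))$ converges to $j$ uniformly on $X$. Ekeland's principle~\cite{Ekeland} therefore gives $\delta_\gamma\to0$ and $q_\gamma\in X$ with $\|q_\gamma-\bar q\|_\infty\le\delta_\gamma$ such that $q_\gamma$ minimizes $j_\gamma+\delta_\gamma\|\cdot-q_\gamma\|_\infty$ on $X$.

Put $u_\gamma=S_\gamma(q_\gamma)$ and $c_\gamma=\gamma m'(\gamma(\psi-u_\gamma))\ge0$, and let $p_\gamma\in H^1_0(\Omega)$ solve
\begin{equation}\label{eq:adjgamma}
  -\nabla\cdot(q_\gamma\nabla p_\gamma)+c_\gamma p_\gamma=u_\gamma-u_d.
\end{equation}
By the implicit function theorem, $S_\gamma$ is differentiable from $L^\infty$ to $H^1_0$. As soon as $\delta_\gamma<\rho$, the usual adjoint calculus gives
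\begin{equation}\label{eq:vigamma}
  \big(\alpha(q_\gamma-q_d)-\nabla u_\gamma\odot\nabla p_\gamma,\,q-q_\gamma\big)\ge-\delta_\gamma\|q-q_\gamma\|_\infty\quad\forall q\in\Qad.
\end{equation}
The map $S$ is Lipschitz from $L^\infty$ to $H^1_0$, and $\lambda_\gamma\le m(T)$. Hence $u_\gamma\to\bar u$ in $H^1_0(\Omega)$ and uniformly, and $\lambda_\gamma\to\bar\lambda$ weakly$*$ in $L^\infty(\Omega)$. Since $c_\gamma\ge0$, the energy estimate and Stampacchia's truncation argument bound $\|\nabla p_\gamma\|$, $\int c_\gamma p_\gamma^2$ and $\|p_\gamma\|_\infty$. Along a subsequence, $p_\gamma\to p\in L^\infty(\Omega)$ weakly in $H^1_0(\Omega)$ and almost everywhere.

Passing to the limit in~\eqref{eq:vigamma} gives a variational inequality whose pointwise form is~\eqref{eq:Cd}. On a compact subset of $\{\bar u>\psi\}$, the function $c_\gamma$ vanishes for large $\gamma$, which gives~\eqref{eq:Ca}. Convexity implies $m(t)\le tm'(t)$, so $\lambda_\gamma\le Tc_\gamma/\gamma$ and $\int\bar\lambda p^2=\lim\int\lambda_\gamma p_\gamma^2=0$. This is~\eqref{eq:Cb}. Finally, testing~\eqref{eq:adjgamma} with $\phi p_\gamma$ yields
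\[
  (\phi q_\gamma\nabla p_\gamma,\nabla p_\gamma)+(q_\gamma\nabla p_\gamma,p_\gamma\nabla\phi)\le(u_\gamma-u_d,\phi p_\gamma).
\]
Here $q_\gamma\to\bar q$ uniformly, and $p_\gamma\nabla\phi\to p\nabla\phi$ in $L^2$ by dominated convergence. Weak lower semicontinuity of the first term gives~\eqref{eq:Cc}.
\end{proof}

\section{The Coefficient near the Contact Set}\label{sec:coefficient}

From now on, optimality enters only through~\eqref{eq:C}. Throughout this and the next section, we work in the following setting.

\begin{assumption}\label{ass:nondeg}
The control $q$ is C-stationary, with state $u$ and adjoint state $p$, and $f\le-f_0$ on $\Lambda$ for some $f_0>0$.
\end{assumption}

\begin{remark}
If $f<0$ in $\Omega$, then every local minimizer satisfies Assumption~\ref{ass:nondeg}. Some condition of this kind is necessary. Indeed, any compact subset of $\Omega$ equals $\{u=\psi\}$ for a smooth, compactly supported $u\in K$. For $f=-q_{\min}\Delta u$, $u_d=u$ and $q_d=0$, this set is the contact set of the global minimizer $q_{\min}I$.
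\end{remark}

We abbreviate
\[
  w=u-\psi,\qquad F=-f,\qquad g=u-u_d,\qquad d=\dist(\cdot,\Lambda).
\]
The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $n$, $s$, $\Omega$, $\psi$, $q_{\min}$, $q_{\max}$, $f_0$, the $C^{0,1}$-norm of $f$ and the Lipschitz constant of $q_d$. In particular, $C$ does not depend on $\alpha$, $u_d$ or $q$. We fix $R\in(0,1/32]$, depending on the same quantities, such that $B_{32R}(x_0)\subset\Omega$ and $F\ge f_0/2$ in $B_{32R}(x_0)$ for all $x_0\in\Lambda$. We also require $R\operatorname{Lip}(q_d)\le\eps_0$, with $\eps_0$ from Lemma~\ref{lem:eps} below.

\begin{lemma}\label{lem:growth}
We have $|\Gamma|=0$, $\lambda=F\chi_\Lambda$ and $\nabla\cdot(q\nabla w)=F\chi_{\{w>0\}}$. For $x_0\in\Gamma$ and $r\le8R$,
\[
  r^2\lesssim\sup_{B_r(x_0)}w\lesssim r^2,\qquad\fint_{B_r(x_0)}|\nabla w|^2\lesssim r^2.
\]
\end{lemma}

\begin{proof}
The bounds for $\sup w$ and the identity $|\Gamma|=0$ hold for all measurable coefficients, see~\cite[Lemma~3.1, Theorem~3.9, Corollary~3.10]{BlankHao}. The formulas then follow from~\eqref{eq:state}, and the gradient bound from Caccioppoli's inequality.
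\end{proof}

The next estimate has a right hand side that telescopes over dyadic radii. This use of the weak Harnack inequality is familiar from the theory of harmonic maps, see, e.g.,~\cite{GiaquintaHildebrandt}.

\begin{lemma}\label{lem:adjoint}
We have $\|\nabla p\|\lesssim\|g\|_s$ and $p=0$ a.e.\ on $\Lambda$. For $x_0\in\Gamma$, put $M^\pm(r)=\esssup_{B_r(x_0)}p^\pm$. Then, for $r\le8R$,
\begin{equation}\label{eq:harnack}
  \fint_{B_{2r}(x_0)}\big(M^\pm(4r)-p^\pm\big)\lesssim M^\pm(4r)-M^\pm(r)+r\|g\|_s.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is~\eqref{eq:Cc} with $\phi=1$. The second follows from~\eqref{eq:Cb} and $\lambda=F\chi_\Lambda$.

For $0\le\varphi\in C_c^\infty(\Omega)$ and $\delta>0$, take $\phi=\varphi p^+/(p^2+\delta)$ in~\eqref{eq:Cc}. Then $\phi p=\varphi\,\theta_\delta(p)$, where $\theta_\delta(t)=(t^+)^2/(t^2+\delta)$ is nondecreasing with values in $[0,1]$. Thus $(\theta_\delta(p)q\nabla p,\nabla\varphi)\le(|g|,\varphi)$. Letting $\delta\to0$ gives $-\nabla\cdot(q\nabla p^+)\le|g|$, and $p^-$ is treated in the same way. Now~\eqref{eq:harnack} is the weak Harnack inequality~\cite[Theorem~8.18]{GT} for the nonnegative supersolution $M^\pm(4r)-p^\pm$ in $B_{4r}(x_0)$, together with $r^{2-n/s}\le r$.
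\end{proof}

Outside $\Lambda$, the pair $(w,p)$ solves a quasilinear system, whose linearization need not be elliptic. For small gradients, we can still carry out an excess decay argument in the manner of~\cite{Giaquinta}, because both components solve uniformly elliptic scalar equations.

\begin{lemma}\label{lem:eps}
There are $\eps_0,\beta_0\in(0,1)$ and $C_0$, depending only on $n,s,q_{\min},q_{\max}$, with the following property. Let $\mathcal A\colon B_1\times\R^{2\times n}\to\mathcal Q$ satisfy
\[
  |\mathcal A(x,\xi)-\mathcal A(y,\zeta)|\le\eps_0|x-y|+(|\xi|+|\zeta|)|\xi-\zeta|,
\]
and let $V\in H^1(B_1;\R^2)$ solve $-\nabla\cdot(\mathcal A(\cdot,\nabla V)\nabla V_i)=h_i$ for $i=1,2$. If
\[
  \|\nabla V\|_{L^2(B_1)}+\|h\|_{L^s(B_1)}\le\eps_0,
\]
then $\|\nabla V\|_{C^{0,\beta_0}(B_{1/2})}\le C_0$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $n,s,q_{\min},q_{\max}$. Fix $x\in B_{1/2}$. For $r\le1/2$, write $|v|_r=(\fint_{B_r(x)}|v|^2)^{1/2}$, let $\xi_r$ be the mean of $\nabla V$ over $B_r(x)$, and put $\Phi(r)=|\nabla V-\xi_r|_r$. Suppose that $\eps_0\le\delta\le1$ and
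\begin{equation}\label{eq:small}
  |\xi_r|\le\delta,\qquad\Phi(r)\le\delta.
\end{equation}
Set $A=\mathcal A(\cdot,\nabla V)$ and $\bar A=\mathcal A(x,\xi_r)$. Since $\mathcal A$ is bounded and $|\xi_r|\le1$, we have $|A-\bar A|\lesssim\eps_0r+|\nabla V-\xi_r|$ in $B_r(x)$. Hence
\[
  |A-\bar A|_r\lesssim\eps_0r+\Phi(r)\lesssim\delta.
\]
The function $Y(y)=V(y)-\xi_ry$ satisfies, componentwise,
\[
  -\nabla\cdot(A\nabla Y)=h+\nabla\cdot((A-\bar A)\xi_r).
\]
Let $Z\in Y+H^1_0(B_r(x))$ solve $\nabla\cdot(A\nabla Z)=0$. Energy estimates give
\[
  |\nabla Z|_r\lesssim\Phi(r),\qquad|\nabla(Y-Z)|_r\lesssim\delta\Phi(r)+\eps_0r^{1-n/s}.
\]
By Meyers' estimate~\cite{Meyers}, $(\fint_{B_{r/2}(x)}|\nabla Z|^t)^{1/t}\lesssim\Phi(r)$ for some $t>2$. Let $H\in Z+H^1_0(B_{r/2}(x))$ solve $\nabla\cdot(\bar A\nabla H)=0$. With $\sigma=1-2/t$, H\"older's inequality and the boundedness of $A$ give
\[
  |\nabla(Z-H)|_{r/2}\lesssim|(A-\bar A)\nabla Z|_{r/2}\lesssim\delta^\sigma\Phi(r).
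\]
For $\tau\le1/4$, the oscillation of $\nabla H$ in $B_{\tau r}(x)$ is $\lesssim\tau\Phi(r)$. Altogether,
\[
  \Phi(\tau r)\le C(\tau+\tau^{-n/2}\delta^\sigma)\Phi(r)+C\tau^{-n/2}\eps_0r^{1-n/s}.
\]
We fix first $\tau$ and then $\delta$ such that the factor in front of $\Phi(r)$ is at most $1/4$.

Let $r_k=\tau^k/2$, and define $\beta_0$ by $\tau^{\beta_0}=\max(1/2,\tau^{1-n/s})$. We have $|\xi_{r_0}|+\Phi(r_0)\lesssim\eps_0$ and $|\xi_{r_{k+1}}-\xi_{r_k}|\le\tau^{-n/2}\Phi(r_k)$. If~\eqref{eq:small} holds for $r_0,\dots,r_{k-1}$, it follows that
\[
  \Phi(r_k)\le C_1\eps_0\tau^{k\beta_0},\qquad|\xi_{r_k}|\le C_1\eps_0,
\]
where $C_1\ge1$ is independent of $k$ and $\eps_0$. For $\eps_0<\delta/C_1$, induction gives these bounds for all $k$. Campanato's characterization of H\"older spaces completes the proof.
\end{proof}

For $0<d(x)\le2R$ and $r=d(x)/2$, we put $B^x=B_{d(x)/4}(x)$ and
\[
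  \eps(x)=\frac1\alpha\Big(r^{1-n/2}\|\nabla p\|_{L^2(B_r(x))}+r^{2-n/s}\|g\|_{L^s(B_r(x))}\Big).
\]
By~\eqref{eq:Ca}, Caccioppoli's inequality and the local $L^1$--$L^\infty$ estimate, we have
\begin{equation}\label{eq:osc}
  \alpha\,\eps(x)\lesssim\fint_{B_{3d(x)/4}(x)}|p-c|+d(x)\|g\|_s\qquad\text{for every }c\in\R.
\end{equation}
Note also that $\nabla w=0$, and hence $q=q_0$, a.e.\ on $\Lambda$.

\begin{proposition}\label{prop:whitney}
There is $\eps_*>0$ with $1\lesssim\eps_*$ such that $\eps(x)\le\eps_*$ implies
\begin{equation}\label{eq:good}
  |q-q_0|\le\frac{|\nabla w||\nabla p|}{\alpha}\lesssim\eps(x)\ \text{ in }B^x,\qquad
  d(x)^{\beta_0}[q]_{C^{0,\beta_0}(B^x)}\lesssim\eps(x)+d(x).
\end{equation}
For every $x$ with $0<d(x)\le2R$,
\begin{equation}\label{eq:flux}
  \Big(\fint_{B^x}|(q-q_0)\nabla w|^2\Big)^{1/2}\lesssim d(x)\min(1,\eps(x)).
\end{equation}
\end{proposition}

\begin{proof}
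The first inequality in~\eqref{eq:good} follows from~\eqref{eq:Cd}. If $\eps(x)=0$, then $\nabla p=0$ and $q=q_0$ in $B^x$, and the claims are clear. Otherwise, let $r=d(x)/2$ and define on $B_1$
\[
  V_1(y)=a\,r^{-2}w(x+ry),\qquad V_2(y)=\frac{\eps_0}{2\alpha\eps(x)}\,p(x+ry).
\]
Let $h_i=-\nabla\cdot(q(x+r\,\cdot)\nabla V_i)$. By Lemma~\ref{lem:growth}, applied at a point of $\Gamma$ nearest to $x$, there is a constant $a\gtrsim1$ for which $\|\nabla V_1\|_{L^2}+\|h_1\|_{L^s}\le\eps_0/2$. The corresponding quantity for $V_2$ equals $\eps_0/2$. By~\eqref{eq:Cd}, we have $q(x+ry)=\mathcal A(y,\nabla V(y))$ with
\[
  \mathcal A(y,\xi)=\Pad\Big(q_d(x+ry)+\frac{2\eps(x)}{a\eps_0}\,\xi_1\odot\xi_2\Big).
\]
If $\eps(x)\le\eps_*:=a\eps_0/2$, then Lemma~\ref{lem:eps} applies, and scaling back gives~\eqref{eq:good}. Since $q$ and $q_0$ are bounded, $|q-q_0|\lesssim\min(1,\eps(x))$ holds in $B^x$ for every value of $\eps(x)$. Together with Lemma~\ref{lem:growth}, this gives~\eqref{eq:flux}.
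\end{proof}

We fix a Whitney covering, that is, points $x_i$ with $d_i=d(x_i)\in(0,2R]$ such that the balls $B_{d_i/32}(x_i)$ cover $\{0<d\le2R\}$ and the balls $B_{3d_i/4}(x_i)$ have an overlap bounded in terms of $n$. A maximal family for which the balls $B_{d_i/100}(x_i)$ are disjoint has these properties. Summing~\eqref{eq:flux} gives a Dini condition at every free boundary point.

\begin{lemma}\label{lem:dini}
For every $x_0\in\Gamma$,
\[
  \int_{B_R(x_0)}\frac{|(q(x)-q_0(x_0))\nabla w(x)|}{|x-x_0|^{n+1}}\,dx<\infty.
\]
\end{lemma}

\begin{proof}
Let $r\le R$. If $B^{x_i}$ meets $B_r(x_0)$, then $d_i\le|x_i-x_0|\le4r/3$, and so $B_{3d_i/4}(x_i)\subset B_{4r}(x_0)$. Summing~\eqref{eq:flux} over these $i$ and using~\eqref{eq:osc}, we get
\[
  \int_{B_r(x_0)}|(q-q_0)\nabla w|\lesssim\sum_id_i^{n+1}\eps(x_i)\lesssim\frac r\alpha\Big(\int_{B_{4r}(x_0)}|p-c|+r^{n+1}\|g\|_s\Big).
\]
For $c=M^+(8r)-M^-(8r)$, we have $|p-c|\le\sum_\pm(M^\pm(8r)-p^\pm)$ in $B_{4r}(x_0)$. By~\eqref{eq:harnack}, Lemma~\ref{lem:growth} and the Lipschitz continuity of $q_0$,
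\[
  r^{-n-1}\int_{B_r(x_0)}|(q-q_0(x_0))\nabla w|\lesssim r+\frac{r\|g\|_s}{\alpha}+\frac1\alpha\sum_\pm\big(M^\pm(8r)-M^\pm(2r)\big).
\]
Since $p$ is bounded, the right hand side is summable over $r=2^{-k}R$, $k\ge0$.
\end{proof}

\section{Regularity of the Free Boundary}\label{sec:free}

We start with the size of $\Gamma$. For smooth coefficients, it is estimated by differentiating the equation, see~\cite{Caffarelli81}. We cannot differentiate $q$, and therefore apply this idea to a smooth substitute for $w$.

\begin{theorem}\label{thm:measure}
Let Assumption~\ref{ass:data} hold. Let $q$ be a local minimizer of~\eqref{eq:P}, or merely C-stationary, and suppose that $f\le-f_0<0$ on its contact set. Then
\[
  \mathcal H^{n-1}(\Gamma)+\sup_{0<t\le R}\frac{|\{\dist(\cdot,\Gamma)<t\}|}{t}\lesssim1+\frac{\|u-u_d\|_s}{\alpha}.
\]
In particular, $\Lambda$ has finite perimeter and $\lambda\in BV(\Omega)$.
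\end{theorem}

\begin{proof}
Put $N=1+\|g\|_s/\alpha$ and $\eps_i=\min(1,\eps(x_i))+d_i$. Writing $B_i=B_{d_i/2}(x_i)$, we have
\[
  \alpha\,\eps(x_i)d_i^{n-1}\lesssim d_i^{n/2}\|\nabla p\|_{L^2(B_i)}+d_i^{n-n/s}\|g\|_{L^s(B_i)}.
\]
Since $\sum_id_i^n\lesssim1$, H\"older's inequality and Lemma~\ref{lem:adjoint} give $\sum_i\eps_id_i^{n-1}\lesssim N$. On $D=\{0<d\le2R\}$, define
\[
  I(x)=\{i\mid x\in B_{d_i/16}(x_i)\},\qquad e(x)=\sum_{i\in I(x)}\eps_i.
\]
Then
\begin{equation}\label{eq:e}
  d\lesssim e\lesssim1\ \text{ in }D,\qquad\int_D\frac ed\lesssim N.
\end{equation}

First, we construct the substitute. Let $v_i\in w+H^1_0(B^{x_i})$ solve the equation $q_0(x_i):D^2v_i=F(x_i)$, which has constant coefficients. In $B^{x_i}$,
\[
  \nabla\cdot\big(q_0(x_i)\nabla(w-v_i)\big)=F-F(x_i)-\nabla\cdot\big((q-q_0(x_i))\nabla w\big).
\]
By~\eqref{eq:flux}, the energy estimate and Poincar\'e's inequality,
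\begin{equation}\label{eq:vi}
  \Big(\fint_{B^{x_i}}|w-v_i|^2\Big)^{1/2}\lesssim\eps_id_i^2.
\end{equation}
Let $x\in D$ and $i,l\in I(x)$. The ball $B_{d(x)/8}(x)$ lies in $B_{d_i/5}(x_i)\cap B_{d_l/5}(x_l)$. By~\eqref{eq:vi}, Lemma~\ref{lem:growth} and interior estimates, $|D^kv_l|\lesssim d(x)^{2-k}$ in this ball for $k\le4$. Moreover,
\[
  q_0(x_i):D^2(v_i-v_l)=F(x_i)-F(x_l)+\big(q_0(x_l)-q_0(x_i)\big):D^2v_l,
\]
and the derivatives of order $k\le2$ of the right hand side are $\lesssim d(x)^{1-k}$. Interior estimates and~\eqref{eq:vi} give
\[
  |D^k(v_i-v_l)(x)|\lesssim e(x)d(x)^{2-k},\qquad k\le3.
\]
Choose $\zeta_i\in C_c^\infty(B_{d_i/16}(x_i))$ with $|D^k\zeta_i|\lesssim d_i^{-k}$ for $k\le3$ and $\sum_i\zeta_i=1$ on an open set containing $D$. Set $v=\sum_i\zeta_iv_i$. Near $x$, we have $v=v_l+\sum_{i\in I(x)}\zeta_i(v_i-v_l)$. Since $q_0(x_l):D^2\partial_kv_l=0$, we obtain in $D$
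\begin{equation}\label{eq:v}
  |\nabla v|\lesssim d,\quad|D^2v|\lesssim1,\quad|q_0:D^2v-F|\lesssim e,\quad|q_0:D^2\partial_kv|\lesssim\frac ed.
\end{equation}

Second, fix $t\le R$, put $\phi(\xi)=\sqrt{t^2+|\xi|^2}$, and consider the locally Lipschitz vector field $X=q_0\nabla(\phi(\nabla v))$. By~\eqref{eq:v}, $|X|\lesssim\min(1,d/t)$. With $\phi$ and its derivatives evaluated at $\nabla v$,
\[
  \nabla\cdot X=\tr(q_0\,D^2v\,D^2\phi\,D^2v)+\sum_k\partial_k\phi\;q_0:D^2\partial_kv+(\nabla\cdot q_0)\cdot D^2v\,D\phi.
\]
The last two terms are $\lesssim e/d$ in absolute value. The first term is at least $q_{\min}t^2\phi^{-3}|D^2v|^2\ge0$. Where $d<t$, we have $\phi\lesssim t$ and $e/t\le e/d$. Further, $1\lesssim|D^2v|^2+e$ by~\eqref{eq:v} and $F\ge f_0/2$. Hence, for constants $c,C>0$ of the kind allowed in $\lesssim$,
\[
  \nabla\cdot X\ge\frac ct\,\chi_{\{d<t\}}-C\,\frac ed\qquad\text{a.e.\ in }D.
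\]
We multiply by $\eta_\delta=\min\{1,(d/\delta-1)^+,(2-d/R)^+\}$, where $\delta<t/2$, and integrate by parts. By~\eqref{eq:e},
\[
  \frac1t\,|\{2\delta<d<t\}|\lesssim N+\int_D|\nabla\eta_\delta||X|\lesssim N+\frac1t\,|\{0<d\le2\delta\}|.
\]
Letting $\delta\to0$ gives $|\{0<d<t\}|\lesssim Nt$.

Finally, let $x_0\in\Gamma$. By Lemma~\ref{lem:growth}, there is $y\in B_{t/2}(x_0)$ with $t^2\lesssim w(y)\lesssim d(y)^2$. Thus $B_t(x_0)\cap\{0<d<t\}$ contains a ball of radius $\gtrsim t$. Consequently, a maximal $2t$-separated subset of $\Gamma$ has $\lesssim Nt^{1-n}$ points. The balls of radius $3t$ around these points cover $\{\dist(\cdot,\Gamma)<t\}$, which proves both bounds. The last assertion follows from $\lambda=F\chi_\Lambda$.
\end{proof}

Next we consider singular points. In place of the usual monotonicity formulas, we follow the projections of the rescaled solutions onto harmonic quadratic polynomials, a device used in~\cite{ASW,ALS}. The key observation is that the contact set forces the norm of this projection to decrease, up to a summable error.

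\begin{proposition}\label{prop:singular}
Let $x_0\in\Sigma$. Then $r^{-2}w(x_0+ry)\to\frac12By\cdot y$ locally uniformly as $r\to0$, for a matrix $B\succcurlyeq0$ with $q_0(x_0):B=F(x_0)$.
\end{proposition}

\begin{proof}
After an affine change of variables and a multiplication of $w$ by a constant, we may assume that $x_0=0$, $q_0(0)=I$ and $F(0)=1$. By Lemmas~\ref{lem:growth} and~\ref{lem:dini}, in a neighborhood of the origin,
\begin{equation}\label{eq:frozen}
  \Delta w=1-\chi_\Lambda+h-\nabla\cdot G,\qquad|h(x)|\le C|x|,\qquad\int|G||x|^{-n-1}\,dx<\infty.
\end{equation}
The functions $w_k(y)=4^kw(2^{-k}y)$ are precompact with respect to locally uniform convergence, by Lemma~\ref{lem:growth} and the De Giorgi--Nash theorem. The rescalings of $\chi_\Lambda$, $h$ and $G$ tend to zero in $L^1_{\mathrm{loc}}$. Hence every accumulation point $W$ satisfies $\Delta W=1$ and $0\le W\le C|y|^2$ in $\R^n$. By Liouville's theorem, $W-|y|^2/(2n)$ lies in the space $\mathcal Y$ of harmonic polynomials that are homogeneous of degree two.

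We equip $\mathcal Y$ with the scalar product $\langle Y,Y'\rangle=(n+2)\int_{\partial B_1}YY'$ and the norm $|\cdot|$. For $Y\in\mathcal Y$, the Kelvin transform $Y^*(y)=|y|^{-n-2}Y(y)$ is harmonic in $\R^n\setminus\{0\}$ and homogeneous of degree $-n$. Fix a radially nonincreasing function $\eta\in C_c^\infty(B_1)$ with $\eta=1$ on $B_{1/2}$. For continuous $v$, define $\Pi v\in\mathcal Y$ by
\[
  \langle\Pi v,Y\rangle=\int_{B_1\setminus B_{1/2}}v\,\Delta(\eta Y^*)\qquad\forall Y\in\mathcal Y.
\]
Green's formula shows that $\Pi$ is the identity on $\mathcal Y$. Also, $\Pi$ annihilates radial functions, since the elements of $\mathcal Y$ have mean zero on spheres. Therefore $Y_k=\Pi w_k$ is bounded, and
\begin{equation}\label{eq:approx}
  w_k(y)-\frac{|y|^2}{2n}-Y_k(y)\to0\quad\text{locally uniformly}.
\end{equation}

The function $\eta_k(x)=\eta(2^kx)-\eta(2^{k+1}x)$ is nonnegative and is supported in $D_k=\{2^{-k-2}\le|x|\le2^{-k}\}$. By scaling, $\int w\,\Delta(\eta_kY^*)=\langle Y_k-Y_{k+1},Y\rangle$, and we have $\int\eta_kY^*=0$. Testing~\eqref{eq:frozen} with $\eta_kY^*$ thus gives, for large $k$,
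\begin{equation}\label{eq:step}
  \Big|\langle Y_k-Y_{k+1},Y\rangle+\int_\Lambda\eta_kY^*\Big|\le\omega_k|Y|,
\end{equation}
where $\omega_k=C\int_{D_k}(|h||x|^{-n}+|G||x|^{-n-1})$ is summable.

Put $\theta_k=\int_\Lambda\eta_k|x|^{-n}\,dx$. If $x\in\Lambda\cap D_k$, then $w_k(2^kx)=w_{k+1}(2^{k+1}x)=0$. By~\eqref{eq:approx} and homogeneity, both $Y_k(x)/|x|^2$ and $Y_{k+1}(x)/|x|^2$ are then equal to $-1/(2n)+o(1)$, uniformly in $x$. Thus, for large $k$,
\[
  (Y_k+Y_{k+1})^*(x)\le-\frac{1}{2n}|x|^{-n}\qquad\text{on }\Lambda\cap D_k.
\]
Choosing $Y=Y_k+Y_{k+1}$ in~\eqref{eq:step}, we find
\[
  |Y_k|^2-|Y_{k+1}|^2\ge\frac{\theta_k}{2n}-C\omega_k.
\]
Hence $\sum_k\theta_k<\infty$. Using~\eqref{eq:step} once more, now for arbitrary $Y$, we get $|Y_k-Y_{k+1}|\le C\theta_k+\omega_k$. So $Y_k$ converges, and by~\eqref{eq:approx} so does $w_k$. The limit is homogeneous of degree two, and therefore convergence along dyadic radii implies convergence as $r\to0$.
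\end{proof}

At a regular point, information is passed back and forth between the adjoint state and the contact set. The second step of the following proof is a version of the alternative in measure from~\cite{BlankHaoVMO}.

\begin{proposition}\label{prop:regular}
Let $x_0\in\Gamma\setminus\Sigma$. There are $\beta>0$, $C>0$ and a neighborhood $U$ of $x_0$ such that $\eps(x)\le Cd(x)^\beta$ in $U\setminus\Lambda$ and $q\in C^{0,\beta}(U)$.
\end{proposition}

\begin{proof}
Here $c$ and $C$ may depend on $x_0$, $\alpha$, $g$ and $p$. There are $\kappa\in(0,1/4)$ and $r_k\to0$ with $|\Lambda\cap B_{r_k}(x_0)|\ge2\kappa|B_{r_k}|$.

First, since $p=0$ a.e.\ on $\Lambda$, estimate~\eqref{eq:harnack} gives
\[
  \kappa M^\pm(2r_k)\lesssim M^\pm(2r_k)-M^\pm(r_k/2)+r_k\|g\|_s.
\]
The right hand side tends to zero, because $M^\pm$ is monotone and bounded. Hence $M^\pm(r)\to0$ as $r\to0$. By~\eqref{eq:osc}, $\eps(x)\to0$ as $x\to x_0$, and~\eqref{eq:good} yields
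\begin{equation}\label{eq:cont}
  \esssup_{B_r(x_0)}|q-q_0(x_0)|\to0\qquad\text{as }r\to0.
\end{equation}

Second, let $\tau$ be given by Theorem~\ref{thm:classical}(i) for $\kappa$, $q_0(x_0)$ and $F(x_0)$. We claim that there is $\rho>0$ such that, for $y\in\Gamma\cap B_\rho(x_0)$ and $r<\rho$,
\begin{equation}\label{eq:persist}
  |\Lambda\cap B_r(y)|\ge\kappa|B_r|\quad\Longrightarrow\quad|\Lambda\cap B_{\tau r}(y)|\ge\kappa|B_{\tau r}|.
\end{equation}
Otherwise, the implication fails along sequences $y_l\to x_0$ and $\rho_l\to0$. By Lemma~\ref{lem:growth}, a subsequence of $w_l=\rho_l^{-2}w(y_l+\rho_l\,\cdot)$ converges, locally uniformly in $\R^n$ and weakly in $H^1_{\mathrm{loc}}$, to some $W\ge0$ with $0\in\partial\{W>0\}$. We may assume that $\chi_{\{w_l>0\}}$ has a weak$*$ limit $\chi$. By~\eqref{eq:cont}, $\nabla\cdot(q_0(x_0)\nabla W)=F(x_0)\chi$. We have $\chi=1$ on $\{W>0\}$. Since $W\in H^2_{\mathrm{loc}}$, the equation gives $\chi=0$ a.e.\ on $\{W=0\}$. Therefore $|\{W=0\}\cap B_1|\ge\kappa|B_1|$ and $|\{W=0\}\cap B_\tau|\le\kappa|B_\tau|$. This contradicts Theorem~\ref{thm:classical}(i).

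Third, fix $k$ with $r_k<\min(\rho,R)$. For all $y\in\Gamma$ close to $x_0$, we have $|\Lambda\cap B_{r_k}(y)|\ge\kappa|B_{r_k}|$. Iterating~\eqref{eq:persist} gives $|\Lambda\cap B_r(y)|\ge\kappa\tau^n|B_r|$ for all $r\le r_k$. Thus~\eqref{eq:harnack}, with center $y$, implies
\[
  M^\pm(r)\le(1-c)M^\pm(4r)+Cr\qquad\text{for }r\le r_k/2,
\]
with $c\in(0,1)$ and $C$ independent of $y$. By iteration, $M^\pm(r)\le Cr^\beta$ for some $\beta\in(0,\beta_0]$. For $x\notin\Lambda$ close to $x_0$, we take for $y$ a point of $\Gamma$ nearest to $x$. Then~\eqref{eq:osc} gives $\eps(x)\le Cd(x)^\beta$.

By~\eqref{eq:good}, we now have $|q-q_0|\le Cd^\beta$ and $[q]_{C^{0,\beta}(B^x)}\le C$ near $x_0$. Let $x,x'$ be close to $x_0$ with $d(x')\le d(x)$. If $x'\in B^x$, the second bound gives $|q(x)-q(x')|\le C|x-x'|^\beta$. Otherwise $d(x)\le4|x-x'|$, and the same inequality follows from the first bound.
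\end{proof}

Together, the two propositions give Caffarelli's alternative for optimal coefficients.

\begin{theorem}\label{thm:structure}
Let Assumption~\ref{ass:data} hold. Let $q$ be a local minimizer of~\eqref{eq:P}, or merely C-stationary, and suppose that $f<0$ on its contact set. Then, at every $x_0\in\Gamma$, the limit
\[
  W_{x_0}(y)=\lim_{r\to0}\frac{u(x_0+ry)-\psi}{r^2}
\]
exists locally uniformly, and the following assertions hold.
\begin{enumerate}
\item[(i)] If $x_0$ is regular, then there is a unit vector $\nu$ with
\[
  W_{x_0}(y)=\frac{|f(x_0)|}{2q_0(x_0)\nu\cdot\nu}\big((y\cdot\nu)^+\big)^2.
\]
In a neighborhood of $x_0$, the control $q$ is H\"older continuous, and $\Gamma$ consists of regular points and is a $C^{1,\beta}$ hypersurface for some $\beta>0$.
\item[(ii)] If $x_0$ is singular, then $W_{x_0}(y)=\frac12B_{x_0}y\cdot y$ with a matrix $B_{x_0}\succcurlyeq0$ satisfying $q_0(x_0):B_{x_0}=|f(x_0)|$.
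\item[(iii)] The set $\Sigma$ is compact. It is the union of $\Sigma_k=\{x_0\in\Sigma\mid\dim\ker B_{x_0}=k\}$, $0\le k\le n-1$, and $\Sigma_k$ is contained in countably many $k$-dimensional Lipschitz graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption~\ref{ass:nondeg} holds by Proposition~\ref{prop:C} and the compactness of $\Lambda$. Part (i) follows from Proposition~\ref{prop:regular}, which also gives $q(x_0)=q_0(x_0)$, and from Theorem~\ref{thm:classical}(ii). In particular, $\Sigma$ is closed. Part (ii) is Proposition~\ref{prop:singular}.

For $x_0\in\Sigma_k$, part (ii) gives $B_{x_0}\ne0$ and $\dist(x-x_0,\ker B_{x_0})=o(|x-x_0|)$ as $x\to x_0$ in $\Lambda$. Let $L$ range over a countable dense family of $k$-dimensional subspaces, and let $l\in\mathbb N$. Then $\Sigma_k$ is covered by the sets
\[
  \big\{x_0\in\Sigma_k\;\big|\;\dist(x-x_0,L)\le\tfrac12|x-x_0|\text{ for all }x\in\Lambda\text{ with }|x-x_0|<1/l\big\}.
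\]
Every subset of such a set of diameter less than $1/l$ lies in a Lipschitz graph over $L$.
\end{proof}

For the Tikhonov term of~\cite{SimonWollner}, more is true.

\begin{corollary}\label{cor:constant}
In the setting of Theorem~\ref{thm:structure}, let $q_d=0$. Then $q=q_{\min}I$ a.e.\ in a neighborhood of $\Lambda\setminus\Sigma$, and $\Gamma\setminus\Sigma$ is smooth or analytic if $f$ is. If $n=2$, then $q=q_{\min}I$ a.e.\ in a neighborhood of the whole contact set.
\end{corollary}

\begin{proof}
If $|\nabla w||\nabla p|\le\alpha q_{\min}$, then no eigenvalue of $\alpha^{-1}\nabla w\odot\nabla p$ exceeds $q_{\min}$, and~\eqref{eq:Cd} gives $q=q_{\min}I$. This is the case a.e.\ on $\Lambda$ and, by~\eqref{eq:good}, in $B^x$ whenever $\eps(x)$ is sufficiently small. Proposition~\ref{prop:regular} and Theorem~\ref{thm:classical}(ii) give the first assertion. If $n=2$, then $\alpha\eps(x)\le\|\nabla p\|_{L^2(B_{d(x)/2}(x))}+d(x)\|g\|_s$. By absolute continuity of the integral, this tends to zero uniformly as $d(x)\to0$.
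\end{proof}

\section{Differentiability at Local Minimizers}\label{sec:diff}

We return to the differentiability of $S$, which is defined on an $L^\infty$-neighborhood of $\Qad$ in the symmetric matrix functions. The only possible obstruction is the singular set. In what follows, capacity refers to $H^1_0(\Omega)$.

\begin{proposition}\label{prop:frechet}
Let Assumption~\ref{ass:nondeg} hold and let $\Sigma$ have capacity zero. Then $S$ is Fr\'echet differentiable at $q$ as a map from $L^\infty$ to $H^1_0(\Omega)$. The derivative $y=S'(q)h$ and the adjoint state $p$ are the unique elements of $V_0=H^1_0(\Omega\setminus\Lambda)$ with
\begin{equation}\label{eq:linearized}
  (q\nabla y,\nabla v)=-(h\nabla u,\nabla v),\qquad(q\nabla p,\nabla v)=(u-u_d,v)\qquad\forall v\in V_0.
\end{equation}
\end{proposition}

\begin{proof}
Let $v\in H^1_0(\Omega)$ vanish a.e.\ on $\Lambda$. Quasi every point is a Lebesgue point of the quasi-continuous representative of $v$, and $\Lambda$ has positive upper density at each point of $\Lambda\setminus\Sigma$. Hence $v=0$ quasi everywhere on $\Lambda$, that is, $v\in V_0$, see~\cite[Theorems~6.2.1 and~9.1.3]{AdamsHedberg}. In particular $p\in V_0$, and~\eqref{eq:Ca} gives its equation.

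Let $h_k$ be symmetric with $0<t_k=\|h_k\|_\infty\to0$. Let $u_k=S(q+h_k)$ have the multiplier $\lambda_k$, put $z_k=(u_k-u)/t_k$, and let $y_k\in V_0$ solve the first equation in~\eqref{eq:linearized} with $h=h_k/t_k$. It suffices to show that $z_k-y_k\to0$ in $H^1_0(\Omega)$ along a subsequence. We have
\begin{equation}\label{eq:quotient}
  (q\nabla z_k,\nabla v)=-t_k^{-1}(h_k\nabla u_k,\nabla v)+t_k^{-1}(\lambda_k-\lambda,v)\qquad\forall v\in H^1_0(\Omega),
\end{equation}
and complementarity gives $\lambda_kz_k\le0\le\lambda z_k$. Testing with $z_k$ shows that $z_k$ is bounded in $H^1_0(\Omega)$ and that $\lambda z_k\to0$ in $L^1(\Omega)$. Along a subsequence, $z_k\rightharpoonup z$ and $y_k\rightharpoonup y\in V_0$. Since $z=0$ a.e.\ on $\Lambda$, also $z\in V_0$.

By the uniform H\"older bound, $u_k\to u$ uniformly. Hence, outside any given neighborhood of $\Lambda$, $\lambda_k$ vanishes for large $k$. For all $v\in H^1_0(\Omega)$ that vanish in this neighborhood, we then have
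\[
  |(q\nabla(z_k-y_k),\nabla v)|\le\|\nabla(u_k-u)\|\,\|\nabla v\|.
\]
This implies $z=y$, so $z_k-y_k\to0$ in $L^2(\Omega)$. Let $\eta\in C_c^\infty(\Omega;[0,1])$ equal one near $\Lambda$. The choice $v=(1-\eta)^2(z_k-y_k)$ gives $\|(1-\eta)\nabla(z_k-y_k)\|\to0$.

Next, for $\varphi\in C_c^\infty(\Omega\setminus\Lambda)$, we test~\eqref{eq:quotient} with $\eta^2(z_k-\varphi)$. For large $k$ the multiplier term is nonpositive, and we obtain
\[
  \|\eta\nabla z_k\|\lesssim\|\eta\nabla\varphi\|+\|\eta\nabla u_k\|+\|(z_k-\varphi)\nabla\eta\|.
\]
The same estimate holds with $(y_k,u)$ in place of $(z_k,u_k)$. Letting first $k\to\infty$ and then $\varphi\to z$ in $V_0$, we conclude that
\[
  \limsup_{k\to\infty}\|\nabla(z_k-y_k)\|\lesssim\|\eta\nabla z\|+\|\eta\nabla u\|.
\]
Both gradients on the right vanish a.e.\ on $\Lambda$. Thus the right hand side tends to zero as the support of $\eta$ shrinks to $\Lambda$.
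\end{proof}

For the problem of~\cite{SimonWollner} with an analytic load, the hypothesis on $\Sigma$ can be verified from the data.

\begin{theorem}\label{thm:plane}
In addition to Assumption~\ref{ass:data}, let $n=2$ and $q_d=0$, let $\Omega$ be simply connected, and let $f$ be real analytic and negative in $\Omega$. Then, for every local minimizer $q$ of~\eqref{eq:P}, the free boundary is an analytic curve outside finitely many points, and $S$ is Fr\'echet differentiable at $q$ from $L^\infty$ to $H^1_0(\Omega)$. The adjoint state is unique and is given by~\eqref{eq:linearized}, and
\[
  j'(q)h=(\alpha q-\nabla u\odot\nabla p,h).
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:constant}, $q=q_{\min}I$ near $\Lambda$, so Theorem~\ref{thm:classical}(iii) applies. Let $\Sigma'$ be the compact set of accumulation points of $\Sigma$. Near each of its points, $\Lambda$ is a regular analytic arc, all of whose points again belong to $\Sigma'$. Thus $\Sigma'$ is a compact one-dimensional manifold without boundary.

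If $\Sigma'\ne\emptyset$, it contains a Jordan curve. The interior $U$ of this curve lies in $\Omega$, since $\Omega$ is simply connected. In $U$ we have $\nabla\cdot(q\nabla w)\ge0$, and $w=0$ on $\partial U$. The maximum principle gives $U\subset\Lambda$, which is impossible because $\Lambda$ is an arc near each point of $\partial U$. Hence $\Sigma$ is finite and has capacity zero. The claims now follow from Corollary~\ref{cor:constant} and Proposition~\ref{prop:frechet}.
\end{proof}

\begin{remark}
For $n\ge3$ or $q_d\ne0$, we obtain differentiability only under the capacity hypothesis of Proposition~\ref{prop:frechet}. For $n\ge3$ and $q_d=0$, we do not know whether the coefficient has to be constant near singular points.
\end{remark}

\section{The Problem without Tikhonov Term}\label{sec:fractal}

Finally, we show that Theorems~\ref{thm:measure} and~\ref{thm:structure} fail for general admissible coefficients, and also for global minimizers if $\alpha=0$. We first construct the state and then recover the coefficient along its gradient lines, as in~\cite{Richter}.

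\begin{theorem}
Let $n=2$ and $0<q_{\min}<q_{\max}$. There are a smooth, bounded, simply connected domain $\Omega$, constants $f<0$ and $\psi<0$, and a scalar coefficient $q=aI\in\Qad$ whose free boundary is a Jordan curve of Hausdorff dimension larger than one. For $\alpha=0$ and $u_d=S(q)$, this control is a global minimizer of~\eqref{eq:P}.
\end{theorem}

\begin{proof}
For $c\in\mathbb C$ with $|c|<1/4$, the filled Julia set $E_c$ of $z^2+c$ is the closure of a Jordan domain. The conformal map $\Phi_c\colon\{|z|>1\}\to\mathbb C\setminus E_c$ with $\Phi_c(z)/z\to1$ at infinity depends holomorphically on $c$, and $\Phi_0$ is the identity, see~\cite{CarlesonGamelin}. By~\cite{Ruelle}, $\partial E_c$ has Hausdorff dimension $1+|c|^2/(4\log2)+o(|c|^2)$.

Koebe's estimate in the disc of radius $|z|-1$ around $z$ gives $(|z|-1)|\Phi_c''(z)/\Phi_c'(z)|\le4$. By the Schwarz lemma in the variable $c$, this bound improves to $16|c|$. Define $\varrho$ on $\mathbb C\setminus E_c$ by
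\[
  \varrho(\Phi_c(z))=\tfrac12(|z|^2-1)|\Phi_c'(z)|.
\]
Then $1/\varrho$ is the density of a metric of curvature $-1$, which means that $\varrho\Delta\varrho=|\nabla\varrho|^2-1$. Moreover,
\[
  |\nabla\varrho|(\Phi_c(z))=\Big|\bar z+\tfrac12(|z|^2-1)\frac{\Phi_c''(z)}{\Phi_c'(z)}\Big|,
\]
and this differs from $|z|$ by at most $16|c||z|$. By Koebe's one-quarter theorem, $\varrho\le C\dist(\cdot,E_c)$ near $E_c$, and $\varrho\to\infty$ at infinity. For $|c|<1/16$, the function $\varrho$ is therefore a proper submersion of the annulus $\mathbb C\setminus E_c$ onto $(0,\infty)$. Hence $\Omega=E_c\cup\{\varrho<\tau\}$ is a smooth Jordan domain for every $\tau>0$.

Let $w=\varrho^2/2$, extended by zero to $E_c$. This is a $C^1$ function, and $\Delta w=2|\nabla\varrho|^2-1$ in $D=\Omega\setminus E_c$. Put $F=(q_{\min}+q_{\max})/2$. We fix $c\ne0$ and $\tau$ so small that $\partial E_c$ has dimension larger than one and
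\[
  F/q_{\max}\le\Delta w\le F/q_{\min}\qquad\text{in }D.
\]
Along the flow $X_t$ of $-\nabla w$, we have $\frac{d}{dt}\varrho=-\varrho|\nabla\varrho|^2$, so the flow stays in $D$ for all $t\ge0$. For $x\in D$, set
\[
  b_t(x)=\exp\Big(-\int_0^t\Delta w(X_\sigma(x))\,d\sigma\Big),\qquad a(x)=F\int_0^\infty b_t(x)\,dt,
\]
and let $a=q_{\min}$ on $E_c$. Then $q_{\min}\le a\le q_{\max}$. Differentiating $b_{t+h}=(b_t\circ X_h)\,b_h$ at $h=0$ gives $\partial_tb_t=-\nabla\cdot(b_t\nabla w)$. Integration in $t$ shows that $\nabla\cdot(a\nabla w)=F$ in $D$ in the sense of distributions.

For $\varphi\in C_c^\infty(\Omega)$, we test this equation with $\varphi\min\{1,(\varrho/\delta-1)^+\}$. Since $|\nabla w|\le C\varrho$, the term containing the gradient of the cutoff is at most $C|\{0<\varrho<2\delta\}|$, which tends to zero with $\delta$. Hence $\nabla\cdot(a\nabla w)=F\chi_D$ in $\Omega$. With $\psi=-\tau^2/2$ and $f=-F$, the function $u=\psi+w$ belongs to $K$ and satisfies~\eqref{eq:state} with $\lambda=F\chi_{E_c}$. Thus $u=S(aI)$ and $\Gamma=\partial E_c$. For $\alpha=0$ and $u_d=u$, the objective vanishes at this control.
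\end{proof}

\begin{thebibliography}{99}

\bibitem{AdamsHedberg}
D.~R. Adams and L.~I. Hedberg.
\newblock {\em Function Spaces and Potential Theory}.
\newblock Springer, Berlin, 1996.

\bibitem{AleksanyanKuusi}
G.~Aleksanyan and T.~Kuusi.
\newblock Quantitative homogenization for the obstacle problem and its free boundary.
\newblock arXiv:2112.10879, 2021.

\bibitem{ALS}
J.~Andersson, E.~Lindgren, and H.~Shahgholian.
\newblock Optimal regularity for the no-sign obstacle problem.
\newblock {\em Comm. Pure Appl. Math.}, 66:245--262, 2013.

\bibitem{ASW}
J.~Andersson, H.~Shahgholian, and G.~S. Weiss.
\newblock Uniform regularity close to cross singularities in an unstable free boundary problem.
\newblock {\em Comm. Math. Phys.}, 296:251--270, 2010.

\bibitem{AndreucciFocardi}
G.~Andreucci and M.~Focardi.
\newblock The classical obstacle problem with H\"older continuous coefficients.
\newblock arXiv:2204.07535, 2022.

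\bibitem{Barbu}
V.~Barbu.
\newblock {\em Optimal Control of Variational Inequalities}.
\newblock Pitman, Boston, 1984.

\bibitem{Blank}
I.~Blank.
\newblock Sharp results for the regularity and stability of the free boundary in the obstacle problem.
\newblock {\em Indiana Univ. Math. J.}, 50:1077--1112, 2001.

\bibitem{BlankHao}
I.~Blank and Z.~Hao.
\newblock The mean value theorem and basic properties of the obstacle problem for divergence form elliptic operators.
\newblock {\em Comm. Anal. Geom.}, 23:129--158, 2015. Numbering as in arXiv:1302.2952.

\bibitem{BlankHaoVMO}
I.~Blank and Z.~Hao.
\newblock Reifenberg flatness of free boundaries in obstacle problems with VMO ingredients.
\newblock {\em Calc. Var. Partial Differential Equations}, 53:943--959, 2015.

\bibitem{Caffarelli77}
L.~A. Caffarelli.
\newblock The regularity of free boundaries in higher dimensions.
\newblock {\em Acta Math.}, 139:155--184, 1977.

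\bibitem{Caffarelli81}
L.~A. Caffarelli.
\newblock A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets.
\newblock {\em Boll. Un. Mat. Ital. A (5)}, 18:109--113, 1981.

\bibitem{Caffarelli98}
L.~A. Caffarelli.
\newblock The obstacle problem revisited.
\newblock {\em J. Fourier Anal. Appl.}, 4:383--402, 1998.

\bibitem{CarlesonGamelin}
L.~Carleson and T.~W. Gamelin.
\newblock {\em Complex Dynamics}.
\newblock Springer, New York, 1993.

\bibitem{DeckelnickHinze}
K.~Deckelnick and M.~Hinze.
\newblock Identification of matrix parameters in elliptic PDEs.
\newblock {\em Control Cybernet.}, 40:957--969, 2011.

\bibitem{Ekeland}
I.~Ekeland.
\newblock On the variational principle.
\newblock {\em J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{FGS}
M.~Focardi, M.~S. Gelli, and E.~Spadaro.
\newblock Monotonicity formulas for obstacle problems with Lipschitz coefficients.
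\newblock {\em Calc. Var. Partial Differential Equations}, 54:1547--1573, 2015.

\bibitem{Giaquinta}
M.~Giaquinta.
\newblock {\em Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}.
\newblock Princeton University Press, Princeton, 1983.

\bibitem{GiaquintaHildebrandt}
M.~Giaquinta and S.~Hildebrandt.
\newblock A priori estimates for harmonic mappings.
\newblock {\em J. Reine Angew. Math.}, 336:124--164, 1982.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\newblock {\em Elliptic Partial Differential Equations of Second Order}.
\newblock Springer, Berlin, 2001.

\bibitem{Hehl}
A.~Hehl, D.~Khimin, I.~Neitzel, N.~Simon, T.~Wick, and W.~Wollner.
\newblock Coefficient control of variational inequalities.
\newblock arXiv:2307.00869, 2023.

\bibitem{Hintermueller}
M.~Hinterm\"uller.
\newblock Inverse coefficient problems for variational inequalities: Optimality conditions and numerical realization.
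\newblock {\em ESAIM Math. Model. Numer. Anal.}, 35:129--152, 2001.

\bibitem{KinderlehrerNirenberg}
D.~Kinderlehrer and L.~Nirenberg.
\newblock Regularity in free boundary problems.
\newblock {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 4:373--391, 1977.

\bibitem{Meyers}
N.~G. Meyers.
\newblock An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations.
\newblock {\em Ann. Scuola Norm. Sup. Pisa (3)}, 17:189--206, 1963.

\bibitem{Mignot}
F.~Mignot.
\newblock Contr\^ole dans les in\'equations variationelles elliptiques.
\newblock {\em J. Funct. Anal.}, 22:130--185, 1976.

\bibitem{RaulsUlbrich}
A.-T. Rauls and S.~Ulbrich.
\newblock Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem.
\newblock {\em SIAM J. Control Optim.}, 57:3223--3248, 2019.

\bibitem{Richter}
G.~R. Richter.
\newblock An inverse problem for the steady state diffusion equation.
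\newblock {\em SIAM J. Appl. Math.}, 41:210--221, 1981.

\bibitem{Rodrigues}
J.-F. Rodrigues.
\newblock {\em Obstacle Problems in Mathematical Physics}.
\newblock North-Holland, Amsterdam, 1987.

\bibitem{Ruelle}
D.~Ruelle.
\newblock Repellers for real analytic maps.
\newblock {\em Ergodic Theory Dynam. Systems}, 2:99--107, 1982.

\bibitem{Sakai}
M.~Sakai.
\newblock Regularity of free boundaries in two dimensions.
\newblock {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 20:323--339, 1993.

\bibitem{SchielaWachsmuth}
A.~Schiela and D.~Wachsmuth.
\newblock Convergence analysis of smoothing methods for optimal control of stationary variational inequalities.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 47:771--787, 2013.

\bibitem{SimonWollner}
N.~Simon and W.~Wollner.
\newblock Control in the coefficients of an obstacle problem.
\newblock arXiv:2405.20074, 2024.

\end{thebibliography}

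\end{document}
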